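# Ranking the Four Pursuit Learning Schemes: Which Comparisons Hold in Every Environment?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pursuit learning automaton may be continuous (CP) or discretized (DP), and it may move after every response (reward–penalty, RP) or only after rewards (reward–inaction, RI). Oommen and Agache compared the four resulting schemes by simulation at equal accuracy, and ranked them $\mathrm{DP_{RI}}$, $\mathrm{DP_{RP}}$, $\mathrm{CP_{RI}}$, $\mathrm{CP_{RP}}$, from fastest to slowest. We ask how much of this ranking is independent of the environment, and answer the question in the limit of high accuracy. If an error is a failure to converge to the optimal action, then reward–inaction is strictly faster than reward–penalty in every environment. Exactly three of the 24 strict rankings occur, and in one of them a continuous scheme is the fastest. If an error is a wrong decision at the first crossing of a probability threshold, then none of the six pairwise comparisons is universal. The experimental ranking holds for two nearly equal actions, but for every number of actions there is an environment in which it is exactly reversed.**

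***Index Terms*—Error exponents, estimator algorithms, learning automata, pursuit algorithms.**

## I. Introduction

A learning automaton (LA) tries to discover, by repeated trials, which of several actions is most likely to be rewarded [4]. Its learning parameter trades speed against accuracy, since smaller steps give fewer errors and require more iterations. Two automata must therefore be tuned to the same accuracy before their speeds can be compared.

The pursuit algorithm of Thathachar and Sastry [9] estimates the reward probabilities and moves the action probability vector toward the action with the highest estimate. Oommen and Lanctôt [6] gave a discretized version that moves only after rewards. Oommen and Agache [5] separated these two modifications and obtained four algorithms. Their simulations favored discretized over continuous updating, and reward–inaction over reward–penalty. They left a formal analysis open.

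Theoretical work on these schemes has concentrated on guarantees for one algorithm at a time. Rajaraman and Sastry [7] derived finite-time bounds. Martin and Tilak [3] found a gap in the traditional proofs of $\varepsilon$-optimality and repaired it for decreasing step sizes. Zhang *et al.* treated constant step sizes [11], [13] and the finite-time behavior of discretized pursuit [12]. Such results give sufficient numbers of iterations, and two sufficient numbers cannot show which algorithm is faster. To our knowledge, the ranking of [5] has been neither proved nor disproved.

### A. Contribution of this Paper

It is not evident that reward–inaction should help at all. Every response already enters the estimates, and skipping some updates looks like a reduction of the step size, which tuning would undo. The gain has a different source. A run that pursues a wrong action receives fewer rewards than a run that pursues the right one, so reward–inaction slows down most on the runs that need more samples.

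We turn this observation into bounds on the error exponents. The resulting comparison depends on which of two customary notions of error is used.

1. For the *final error*, which underlies $\varepsilon$-optimality, any rule that weights rewards more than penalties beats reward–penalty in every environment (Theorem 5). Exactly four of the six pairwise comparisons in [5] are universal, and exactly three strict rankings occur. The ranking of [5] holds in all nine of its test environments, but elsewhere $\mathrm{CP_{RI}}$ can be almost twice as fast as $\mathrm{DP_{RI}}$ (Theorem 6).
2. For the *threshold error*, which simulations record, the ranking can be exactly reversed, and reward–inaction can lose by an unbounded factor (Theorem 7). The four universal comparisons remain true for two close actions and for sufficiently many actions (Theorem 8).

Our tools are the standard ones of exponential supermartingales and change of measure. Comparing selection procedures by their error exponents is familiar from simulation and bandit theory [1], [2], [10]. Counting successes instead of trials is the classical idea of inverse sampling, applied to selection by Sobel and Weiss [8].

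## II. Pursuit Algorithms

### A. A Common Form of the Algorithms

An environment consists of $r\ge2$ actions $\alpha_1,\dots,\alpha_r$ with independent responses and reward probabilities
$$1>d_1>d_2\ge\dots\ge d_r>0.$$
Let $Z_i(t)$ and $W_i(t)$ count the selections and rewards of $\alpha_i$ before iteration $t$, including the initial samples. Put $\hat d_i=W_i/Z_i$.

**ALGORITHM Pursuit**

**Parameters:** A step size $h\in(0,1)$, and weights $a,b\in[0,1]$ with $\max\{a,b\}=1$.

**Initialize** $p_i(0)=1/r$, and sample each action a fixed positive number of times.

**Repeat**

Step 1) Let the *leader* $m$ maximize $\hat d_i(t)$, with ties broken by any rule. Choose an action according to $\mathbf P(t)=(p_1(t),\dots,p_r(t))$.

Step 2) Put $G(t)=a$ after a reward and $G(t)=b$ after a penalty. For $i\ne m$, set
$$p_i(t+1)=\begin{cases}(1-hG(t))\,p_i(t)&\text{(CP)},\\ \max\{p_i(t)-hG(t)/r,\,0\}&\text{(DP)},\end{cases}$$
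and give the remaining probability to the leader.

Step 3) Update the estimates.

**End Repeat**

The RP schemes of [5] have $(a,b)=(1,1)$ and the RI schemes have $(a,b)=(1,0)$. In the notation of [5], $h=\lambda$ for CP and $h=1/N$ for DP. Given the past, $G(t)=1$ with probability at least $\gamma=\min\{d_r,1-d_1\}$.

### B. Speed and Accuracy

Fix a threshold $T\in[0.95,1)$; the tables of [5] use $T=0.999$. Let $\tau$ be the first time at which some $p_i(t)\ge T$, and let $n(h)$ be the median of $\tau$. The *final error* and the *threshold error* are
$$\delta_{\rm fin}(h)=\Pr[p_1(t)\not\to1],\qquad \delta_{\rm thr}(h)=\Pr[\tau<\infty,\ p_1(\tau)<T].$$

*Definition 1:* For either error $\delta$, the *lower* and *upper efficiencies* of an algorithm are the lower and upper limits of $\ln(1/\delta(h))/n(h)$ as $h\to0$. We write $A\succ B$ if the lower efficiency of $A$ exceeds the upper efficiency of $B$.

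Thus $A\succ B$ means that, at equal and sufficiently small error probabilities, $A$ saves at least a fixed fraction of the iterations of $B$.

### C. The Level of a Run

Define the *level* by $v(0)=1$ and
$$v(t+1)=(1-hG(t))v(t)\ \ \text{(CP)},\qquad v(t+1)=\max\{v(t)-hG(t),0\}\ \ \text{(DP)}.$$
Then $v(t)\to0$ almost surely. The usual lower bound on the action probabilities takes the form
$$p_i(t)\ge v(t)/r,\tag{1}$$
as follows by induction. The excess $p_i(t)-v(t)/r$ does not increase unless $\alpha_i$ leads.

Put $x=x(v)=v/r$ and $y=y(v)=1-(r-1)v/r$. Let $\mathbf P^j(v)$ have $y$ in coordinate $j$ and $x$ elsewhere. If $\alpha_j$ always leads, then $\mathbf P(t)=\mathbf P^j(v(t))$, and the threshold is reached at level
$$v_T=r(1-T)/(r-1)\le0.1.$$
We write $\ell=\ln(1/v_T)>2$.

Let $\sigma(v)=1$ for DP and $\sigma(v)=v$ for CP, and put $d\mu=dv/\sigma(v)$. Then
$$v(t)-v(t+1)\le hG(t)\sigma(v(t)),\tag{2}$$
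with equality if $v(t+1)>0$. Hence sums $h\sum G(t)f(v(t))$ are Riemann sums for $\int f\,d\mu$.

Put $\mu_T=\mu([v_T,1])$ and $\langle f\rangle=\mu_T^{-1}\int_{v_T}^1f\,d\mu$. In particular,
$$\langle v\rangle_{\rm DP}=\frac{1+v_T}{2}>\frac12>\frac{1-v_T}{\ell}=\langle v\rangle_{\rm CP}.\tag{3}$$

Let $\bar d$ be the mean of $d_1,\dots,d_r$, and let $d_*$ be the mean of $d_2,\dots,d_r$. Define
$$g(\rho)=a\rho+b(1-\rho),\qquad \rho_q(v)=v\bar d+(1-v)q.$$
The reward rate at $\mathbf P^j(v)$ is $\rho_{d_j}(v)$. Finally, for $0<q<1$, let
$$\kappa_i(q)=1-\Big(\frac{d_i}{q}\Big)^{q}\Big(\frac{1-d_i}{1-q}\Big)^{1-q},\qquad \theta_i(q)=\ln\frac{d_i(1-q)}{q(1-d_i)}.$$
Here $-\ln(1-\kappa_i(q))$ is the Bernoulli relative entropy of $q$ with respect to $d_i$. With $\kappa=\kappa_i(q)$ and $\theta=\theta_i(q)$, substitution gives
$$d_ie^{(q-1)\theta}=(1-\kappa)q,\qquad(1-d_i)e^{q\theta}=(1-\kappa)(1-q).\tag{4}$$

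## III. Convergence Analysis

### A. Typical and Misleading Runs

We first treat the typical run together with the runs that will produce errors. Given $\mathbf q\in(0,1)^r$, put $A_i=1-\kappa_i(q_i)$ and
$$S(\mathbf P)=\sum_ip_iA_i,\qquad R(\mathbf P)=\sum_i\frac{p_iA_i}{S(\mathbf P)}\,q_i.$$
Let $Q$ be the law under which $\alpha_i$ is chosen with probability $p_iA_i/S(\mathbf P)$ and is rewarded, also in the initial samples, with probability $q_i$. For $0<\eta<1$, let $t_\eta$ be the first time at which $v(t)\le\eta$. Let $\Lambda_\eta$ be the log-likelihood ratio of $Q$ to the true law up to that time.

*Theorem 1:* Suppose that $q_j>q_i$ for all $i\ne j$, and put $t_0=\lceil h^{-1/2}\rceil$. As $h\to0$, the following hold in $Q$-probability.

(a) We have $\min_iZ_i(t_0)\to\infty$,
$$\sup_{t\ge t_0}|\hat{\mathbf d}(t)-\mathbf q|\to0,\qquad \sup_{t\ge0}|\mathbf P(t)-\mathbf P^j(v(t))|\to0.$$

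(b) With $S$ and $R$ evaluated at $\mathbf P^j(v)$,
$$ht_\eta\to\int_\eta^1\frac{d\mu}{g(R)},\qquad h\Lambda_\eta\to\int_\eta^1\frac{-\ln S}{g(R)}\,d\mu.$$

*Proof:* Up to time $t_0$ we have $v(t)\ge1-ht_0\ge1/2$ for small $h$. By (1), each $\alpha_i$ is then chosen with probability at least $A_i/(2r)$, so $Z_i(t_0)\to\infty$. The strong law of large numbers, applied to the successive responses of each action, gives the second claim of (a). In particular, with probability tending to one, $\alpha_j$ leads at all times $t\ge t_0$. The excess of every other action is at most $ht_0$ up to time $t_0$ and does not increase afterward. This proves (a).

For (b), let $f(t)$ be either $1$ or the log-likelihood increment at time $t$. It is bounded, and its conditional mean is $\bar f(\mathbf P(t))$, where $\bar f=1$ or
$$\bar f=\sum_i\frac{p_iA_i}{S}\Big(\ln\frac{A_i}{S}-\ln A_i\Big)=-\ln S,$$
respectively. Let $H(v)$ be the value of $\bar f/g(R)$ at $\mathbf P^j(v)$.

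The variables $f(t)-G(t)H(v(t))$ are bounded, and by (a) their conditional means tend to zero uniformly in $t$. Also $t_\eta=O(1/h)$ in probability, because the conditional probability of $G(t)=1$ is bounded below. The $L^2$ maximal inequality for martingales therefore gives
$$h\sum_{t<t_\eta}\big[f(t)-G(t)H(v(t))\big]\to0.$$
Now (b) follows from (2), since the initial samples contribute only $O(1)$ to $\Lambda_\eta$. ∎

For $\mathbf q=\mathbf d$, the law $Q$ is the true law. Taking $\eta$ on either side of $v_T$ gives
$$h\,n(h)\to\mu_T\,\langle1/g(\rho_{d_1})\rangle.\tag{5}$$
For general $\mathbf q$, suppose that $E$ is determined at time $t_\eta$ and that $Q(E)\to1$. Then
$$\Pr[E]=\mathbb E_Q[e^{-\Lambda_\eta};E]\ge\exp\Big\{-\frac1h\Big(\int_\eta^1\frac{-\ln S}{g(R)}\,d\mu+o(1)\Big)\Big\}.\tag{6}$$

### B. The Final Error

For $d_2\le q<d_1$, define
$$k_q(v)=-\ln(1-\kappa_1(q)x),\qquad \varphi_q=k_q/g(\rho_q).$$
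The next theorem measures the protection given by a reward-driven clock. It holds however the leadership changes.

*Theorem 2:* If $a=1$, then
$$M(t)=\exp\Big\{\theta_1(q)\,[qZ_1(t)-W_1(t)]+\sum_{s<t}G(s)\varphi_q(v(s))\Big\}$$
is a supermartingale with $\mathbb E M(0)\le1$.

*Proof:* By (4), each initial sample of $\alpha_1$ contributes a factor of mean $1-\kappa$, where $\kappa=\kappa_1(q)$. Fix $t$, write $\varphi=\varphi_q(v(t))$ and $\rho=\rho_q(v(t))$, and let
$$\Phi(z)=ze^{\varphi}+(1-z)e^{b\varphi}.$$
This function is affine and nondecreasing. By (4), the conditional mean of $M(t+1)/M(t)$ is
$$p_1(1-\kappa)\Phi(q)+\sum_{i\ge2}p_i\Phi(d_i).\tag{7}$$

The coefficient of every $p_i$ in (7) is at most $\Phi(q)$. Moreover,
$$(1-\kappa)\Phi(q)\le\Phi(d_1)-\kappa e^{\varphi}.$$
Indeed, both sides combine $e^\varphi$ and $e^{b\varphi}$ with total weight $1-\kappa$. The left side puts more weight on the smaller number $e^{b\varphi}$, because (4) gives
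$$(1-\kappa)(1-q)\ge1-d_1.\tag{8}$$

Split each $p_i$ into $x$ and its excess. Applying the first bound to the excesses, and the second to the part $x$ of $p_1$, shows that (7) is at most $\Phi(\rho)-\kappa xe^\varphi$. By convexity,
$$\kappa x=1-e^{-g(\rho)\varphi}\ge1-\rho e^{-\varphi}-(1-\rho)e^{-b\varphi}.$$
Hence (7) is at most
$$1-(1-\rho)(e^{b\varphi}-1)(e^{(1-b)\varphi}-1)\le1.\qquad∎$$

We shall combine this with Ville's inequality, $\Pr[\sup_tM(t)\ge C]\le1/C$. Write $k=k_{d_2}$, and let $\tilde\rho(v)=R(\mathbf P^2(v))$ for $\mathbf q=(d_2,d_2,d_3,\dots,d_r)$. This is a weighted mean of $d_*$ and $d_2$. Together with (8) and $S\le1$, that gives
$$d_*\le\tilde\rho\le\rho_{d_2}.\tag{9}$$

*Theorem 3:* The final error satisfies

(a) $\displaystyle\liminf_{h\to0}h\ln(1/\delta_{\rm fin})\ge\int_0^1\frac{k}{g(\rho_{d_2})}\,d\mu$ if $a=1$;

(b) $\displaystyle\limsup_{h\to0}h\ln(1/\delta_{\rm fin})\le\int_0^1\frac{k}{g(\tilde\rho)}\,d\mu$ for all weights.

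*Proof:* (a) Almost surely $G(t)=1$ infinitely often. So if $p_1\not\to1$, some $\alpha_j$ with $j\ne1$ leads infinitely often. Whenever it leads and $G(t)=1$, we have $p_j(t+1)\ge h/r$. Two applications of the conditional Borel–Cantelli lemma show that $\alpha_j$ is chosen infinitely often, and so $\hat d_j\to d_j\le d_2$.

The estimate $\hat d_1$ either tends to $d_1$ or is eventually constant. Since $\alpha_j$ leads infinitely often, $\hat d_1$ is eventually constant and at most $d_2$. With $q=d_2$, the first term in the exponent of $M(t)$ is therefore eventually nonnegative.

The function $\varphi_q/\sigma$ extends continuously to $[0,1]$, and $v(t)\to0$. Hence (2) gives
$$h\sum_{s\ge0}G(s)\varphi_q(v(s))\ge\int_0^1\varphi_q\,d\mu-o(1),$$
where the error term is deterministic. Ville's inequality proves (a).

(b) For small $\eta>0$, take $\mathbf q=(d_2-2\eta,d_2+2\eta,d_3,\dots,d_r)$. By the strong law, there is a constant $z_\eta$ with the following property: starting from $\hat d_2\ge d_2$ and $Z_2\ge z_\eta$, further true responses keep $\hat d_2>d_2-\eta$ forever with probability at least $3/4$. Let $E$ be the event that, at time $t_\eta$,
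$$\hat d_1<d_2-\eta,\qquad\hat d_2\ge d_2,\qquad Z_2\ge z_\eta,\qquad p_1\le\eta.$$
Theorem 1 gives $Q(E)\to1$, so (6) applies.

From a history in $E$, let $\zeta$ be the next time at which $\alpha_1$ leads. Until then, consider the law $Q'$ that chooses $\alpha_i$, $i\ne1$, with probability $p_i/(1-p_1)$ and uses the true responses. Then $Q'(\zeta=\infty)\ge3/4$. Before $\zeta$, the conditional mean decrease of $p_1$ is at least $\gamma hp_1/r$, so
$$\mathbb E_{Q'}\sum_{t_\eta\le t<\zeta}p_1(t)\le\frac{r\eta}{\gamma h}.$$
By Markov's inequality, with $Q'$-probability at least $1/4$ we have $\zeta=\infty$ and the sum is at most $2r\eta/(\gamma h)$. Such a continuation is an error. Its likelihood under the true law, relative to $Q'$, is
$$\prod_{t\ge t_\eta}(1-p_1(t))\ge e^{-4r\eta/(\gamma h)}.$$
Consequently,
$$\limsup_{h\to0}h\ln(1/\delta_{\rm fin})\le\int_\eta^1\frac{-\ln S}{g(R)}\,d\mu+\frac{4r\eta}{\gamma}.$$
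Here $S=1-\kappa_1(q_1)x-\kappa_2(q_2)y$, with $\kappa_2(q_2)=O(\eta^2)$, while $\mu([\eta,1])\le\ln(1/\eta)$. Letting $\eta\to0$ proves (b). ∎

### C. The Threshold Error

A final error requires the optimal action to be unlucky. A threshold error can also occur because an inferior action is temporarily lucky.

In the next theorem, $S_q$ and $R_q$ denote $S$ and $R$ at $\mathbf P^2(v)$ for $\mathbf q=(q,q,d_3,\dots,d_r)$. Thus $S_q=1-\kappa_1(q)x-\kappa_2(q)y$.

*Theorem 4:* Consider any of the four algorithms. Let $J^-$ and $J^+$ be the lower and upper limits of $h\ln(1/\delta_{\rm thr})/\mu_T$ as $h\to0$.

(a) For $d_2\le q\le d_1$, we have $J^+\le\langle-\ln S_q/g(R_q)\rangle$.

(b) For $d_2<q<d_1$, we have $J^-\ge\min\{\langle\varphi_q\rangle,\ \langle-\ln(1-\kappa_2(q)y)\rangle\}$.

(c) If $r=2$, then $J^-\ge\min_{d_2\le q\le d_1}\langle\psi_q\rangle$, where
$$\psi_q=-\ln S_q\ \ \text{(RP)},\qquad\psi_q=\ln\Big(1+\frac{1-S_q}{qS_q}\Big)\ \ \text{(RI)}.$$

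*Proof:* (a) Take $q_1<q<q_2$ close to $q$, keep $q_i=d_i$ for $i\ge3$, and let $\eta<v_T$. By Theorem 1, with $Q$-probability tending to one, $\alpha_2$ crosses the threshold first and does so by time $t_\eta$. Apply (6), and let $q_1,q_2\to q$ and $\eta\to v_T$.

For the other two parts, suppose that $\alpha_j$, $j\ne1$, crosses at time $\tau$. It leads at time $\tau-1$, so $\hat d_1(\tau-1)\le\hat d_j(\tau-1)$. Write $p_j(t)=y(u(t))$. Then $u(0)=1$ and $u(\tau)\le v_T$, and the updating rules give
$$u(t)-u(t+1)\le hG(t)\sigma(u(t)).$$
The downward steps of $u$ cover $[v_T,1]$. Hence every continuous $F\ge0$ on $[0,1]$ satisfies
$$h\sum_{t<\tau-1}G(t)F(p_j(t))\ge\mu_T\langle F(y)\rangle-o(1),\tag{10}$$
with a deterministic error term.

(b) At time $\tau-1$, either $\hat d_1\le q$ or $\hat d_j\ge q$. By (1) we have $v(\tau)\le v_T$, so the first case gives
$$h\ln M(\tau-1)\ge\mu_T\langle\varphi_q\rangle-o(1).$$
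For the second case, (4) shows that
$$e^{\theta_j(q)[qZ_j(t)-W_j(t)]}\prod_{s<t}\big(1-\kappa_j(q)p_j(s)\big)^{-1}$$
is a martingale of mean at most one. Its first factor is at least one at time $\tau-1$, since $\theta_j(q)<0$. The product is bounded below by (10), since $G\le1$ and $\kappa_j(q)\ge\kappa_2(q)$. Ville's inequality and a union bound prove (b).

(c) Divide $[d_2,d_1]$ into finitely many cells. For a cell $[q_2,q_1]$, form $S$ and $R$ from $\mathbf q=(q_1,q_2)$, and define $\psi(\mathbf P)\ge0$ by
$$S\,[Re^{\psi}+(1-R)e^{b\psi}]=1.$$
By (4),
$$\exp\Big\{\sum_{i=1}^2\theta_i(q_i)[q_iZ_i(t)-W_i(t)]+\sum_{s<t}G(s)\psi(\mathbf P(s))\Big\}$$
is a martingale of mean at most one.

On an error, choose a cell containing the point of $[d_2,d_1]$ nearest to $\hat d_2(\tau-1)$. Both terms of the first sum are then nonnegative at time $\tau-1$; at the two ends of the interval this uses $\theta_i(d_i)=0$. Apply (10), Ville's inequality and a union bound over the cells. As the mesh tends to zero, continuity gives (c). ∎

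## IV. Comparison of the Algorithms

We shall use Chebyshev's association inequality: two nondecreasing functions of the same variable have nonnegative covariance.

### A. Ranking by the Final Error

For the RP schemes $g\equiv1$, and the two bounds of Theorem 3 agree. By (5), their efficiency is
$$\mu_T^{-1}\int_0^1k\,d\mu.\tag{11}$$
We first determine the effect of treating the two responses differently.

*Theorem 5:* Consider the final error in any environment, with either the continuous or the discretized rule.

(a) If $a>b$, then the scheme with weights $(a,b)$ is faster, in the sense of Definition 1, than the corresponding RP scheme for every $T\in[0.95,1)$.

(b) If $a<b$, then it is slower for all $T$ sufficiently close to one.

*Proof:* Let $\nu$ be the probability measure on $[0,1]$ proportional to $k\,d\mu$, and put $w=1/g(\rho_{d_1})$. Note that $k(v)/v$ is increasing.

(a) By Theorem 3 and (5), the lower efficiency divided by (11) is at least
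$$\frac1{\langle w\rangle}\int\frac{d\nu}{g(\rho_{d_2})}>\frac1{\langle w\rangle}\int w\,d\nu.\tag{12}$$
The inequality is strict because $g$ is strictly increasing and $\rho_{d_2}<\rho_{d_1}$ on $[0,1)$.

The function $w$ is a positive multiple of $1/(1-sv)=\sum_n s^nv^n$ for some $0<s<1$. It therefore suffices to show that $\int v^n\,d\nu\ge\langle v^n\rangle$ for $n\ge1$. By the association inequality, the moments of $\nu$ are at least those of the probability measure proportional to $v\,d\mu$. For DP this gives
$$\int v^n\,d\nu\ge\frac2{n+2}>\frac1{(n+1)(1-v_T)}\ge\langle v^n\rangle,$$
and for CP it gives
$$\int v^n\,d\nu\ge\frac1{n+1}>\frac1{n\ell}\ge\langle v^n\rangle.$$

(b) Now $g$ is strictly decreasing, and so is $w$. The upper efficiency divided by (11) is at most $\langle w\rangle^{-1}\int d\nu/g(\tilde\rho)$. The density of $\nu$ is increasing, so (9) gives
$$\int\frac{d\nu}{g(\tilde\rho)}<\int w\,d\nu\le\int_0^1w\,dv\le w(0).$$
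None of these quantities depends on $T$. As $T\to1$, the average $\langle w\rangle$ tends to $\int_0^1w\,dv$ for DP and to $w(0)$ for CP. ∎

We can now list all the possible rankings.

*Theorem 6:* For the final error, every environment and every $T\in[0.95,1)$ satisfy
$$\mathrm{DP_{RI}}\succ\mathrm{DP_{RP}}\succ\mathrm{CP_{RP}}\qquad\text{and}\qquad\mathrm{CP_{RI}}\succ\mathrm{CP_{RP}}.\tag{13}$$
For each such $T$, the strict rankings that occur are exactly the following three.

| Ranking | Best | Second | Third | Fourth |
|---|---|---|---|---|
| R1 | $\mathrm{DP_{RI}}$ | $\mathrm{DP_{RP}}$ | $\mathrm{CP_{RI}}$ | $\mathrm{CP_{RP}}$ |
| R2 | $\mathrm{DP_{RI}}$ | $\mathrm{CP_{RI}}$ | $\mathrm{DP_{RP}}$ | $\mathrm{CP_{RP}}$ |
| R3 | $\mathrm{CP_{RI}}$ | $\mathrm{DP_{RI}}$ | $\mathrm{DP_{RP}}$ | $\mathrm{CP_{RP}}$ |

Ranking R1, which is that of [5], holds whenever $d_1\le\ell d_*/2$. The gain of RI over RP is unbounded, and the efficiency of $\mathrm{CP_{RI}}$ can be arbitrarily close to twice that of $\mathrm{DP_{RI}}$.

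*Proof:* Put $I=\int_0^1(k/v)\,dv$. The association inequality gives $\int_0^1k\,dv\ge I/2$. By (11), the efficiency of $\mathrm{DP_{RP}}$ exceeds $I/2$, whereas that of $\mathrm{CP_{RP}}$ is $I/\ell<I/2$. With Theorem 5, this proves (13), which excludes every ranking except R1–R3.

Since $\tilde\rho\ge d_*$ and $\rho_{d_1}\le d_1$, the upper efficiency of $\mathrm{CP_{RI}}$ is at most $d_1I/(\ell d_*)$. This proves the condition for R1. Some environments meet it, because $\ell>2$.

Next fix $d_1$ and $\Gamma>1$, take $d_2=\dots=d_r=d_1/\Gamma$, and let $r\to\infty$. Uniformly in $v$, we have $rk/v\to\kappa_1(d_2)$, both $\tilde\rho$ and $\rho_{d_2}$ tend to $d_2$, and $\rho_{d_1}\to d_2(\Gamma-(\Gamma-1)v)$. Put
$$\ell_0=-\ln(1-T),\qquad L=\ln(1+(\Gamma-1)T).$$
By Theorem 3 and (5), the upper and lower efficiencies, multiplied by $r/\kappa_1(d_2)$, have the common limits
$$\mathrm{DP_{RI}}:\ \frac{\Gamma-1}{2L},\qquad\mathrm{DP_{RP}}:\ \frac1{2T},\qquad\mathrm{CP_{RI}}:\ \frac{\Gamma}{\ell_0+L},\qquad\mathrm{CP_{RP}}:\ \frac1{\ell_0}.\tag{14}$$

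As $\Gamma\to\infty$, both RI values tend to infinity, and the ratio of the third value to the first tends to two. This gives R3 and the last two assertions.

The first value always exceeds the second, since $L<(\Gamma-1)T$. The third is below the second for $\Gamma$ near one and above the first for large $\Gamma$. By continuity it lies strictly between them for some $\Gamma$, which gives R2. ∎

### B. Ranking by the Threshold Error

When an inferior action is lucky, the extra rewards speed up the reward–inaction clock. The mechanism behind Theorem 5 can then work against the automaton.

*Theorem 7:* Consider the threshold error. For every $r\ge2$ and $T\in[0.95,1)$, there is an environment in which
$$\mathrm{CP_{RP}}\succ\mathrm{CP_{RI}}\succ\mathrm{DP_{RP}}\succ\mathrm{DP_{RI}}.$$
Moreover, as $r$ grows, $\mathrm{DP_{RP}}$ can be faster than $\mathrm{DP_{RI}}$ by a factor of order at least $\ln r$.

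*Proof:* Take $d_2=1-c$ and $d_3=\dots=d_r=1-c'$, where $0<c\le c'<1$, and let $d_1\to1$. Put
$$K=\langle-\ln(1-cy)\rangle=c\langle y\rangle+O(c^2).$$

For fixed $q$ we have $\kappa_1(q)\to1$. The first term in Theorem 4(b) is thus, in the limit, at least $\langle-\ln(1-x)\rangle$, which is positive and independent of $c$. If we next let $q\to1$, then $\kappa_2(q)\to c$. For small $c$, it follows that $\liminf_{d_1\to1}J^-\ge K$ for all four algorithms.

In Theorem 4(a), take $q=d_1$. As $d_1\to1$,
$$S_q\to1-cy,\qquad R_q\to1-\frac{c'(r-2)x}{1-cy},\qquad\rho_{d_1}\to1-cx-c'(r-2)x.\tag{15}$$
Hence the upper and lower efficiencies of each RP scheme tend to $K$.

Now set $c'=c$. By (5) and (15), the limiting efficiencies of the corresponding RI scheme are at least $K(1-O(c))$ and at most
$$K\Big[1+c(r-2)\frac{\langle xy\rangle}{\langle y\rangle}-c(r-1)\langle x\rangle+O(c^2)\Big].$$
Since $x$ increases and $y$ decreases, $\langle xy\rangle\le\langle x\rangle\langle y\rangle$. The bracket is therefore at most $1-c\langle x\rangle+O(c^2)$, and RP beats RI for small $c$.

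All four limiting efficiencies equal $c\langle y\rangle+O(c^2)$. By (3), $\langle y\rangle$ is larger for CP than for DP. Fixing a small $c$, and then $d_1$ close enough to one, gives the stated ranking.

For the last assertion, let instead $c\to0$ and then $c'\to1$. Both reward rates in (15) tend to $x+y$. The ratio of the efficiency of $\mathrm{DP_{RP}}$ to that of $\mathrm{DP_{RI}}$ is then, in the limit, at least
$$\frac{\langle y\rangle\,\langle1/(x+y)\rangle}{\langle y/(x+y)\rangle}\ge0.45\ln(1+0.45r).$$
Here we used $y\ge1-v$, $x+y\le1-v+2/r$ and $v_T\le0.1$. ∎

In these environments the optimal action is almost never penalized. The next theorem gives two broad regimes in which the comparisons (13) survive.

*Theorem 8:* Consider the threshold error, and fix $T\in[0.95,1)$.

(a) Let $r=2$ and fix $d_2$. If $\Delta=d_1-d_2$ is small enough, then R1 holds. The ratio of the RI efficiencies to the corresponding RP efficiency is
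$$1+(1-\langle v\rangle)\Delta/d_2+o(\Delta).$$

(b) Fix $d_1>d_2\ge d_0>0$. For all sufficiently large $r$, the relations (13) hold whenever $d_3,\dots,d_r\in[d_0,d_2]$.

(c) Each of R1, R2 and R3 occurs.

*Proof:* (a) Write $q=d_2+s\Delta$ and $K(q)=\langle-\ln S_q\rangle$. Uniformly for $0\le s\le1$,
$$K(q)=\frac{\Delta^2}{2d_2(1-d_2)}\Big[\langle x\rangle(1-s)^2+(1-\langle x\rangle)s^2+O(\Delta)\Big].$$
Hence the minimizers of both $K(q)$ and $K(q)/q$ have $s=\langle x\rangle+o(1)$.

Here $R_q=q$ and $1-S_q=O(\Delta^2)$. Parts (a) and (c) of Theorem 4 therefore give $J^\pm=\min K$ for RP, and
$$J^\pm=(1+O(\Delta^2))\min_q\frac{K(q)}q=\frac{\min K}{d_2+\langle x\rangle\Delta+o(\Delta)}$$
for RI. Also
$$\langle1/\rho_{d_1}\rangle=\frac1{d_1-\langle x\rangle\Delta}+O(\Delta^2).$$
Since $2x=v$, the stated ratio follows from (5), and it exceeds one for small $\Delta$.

To leading order, each efficiency is the same multiple of $\langle x\rangle(1-\langle x\rangle)$. By (3) and $\langle x\rangle<1/2$, this is larger for DP. Thus R1 holds.

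(b) For fixed $q\in(d_2,d_1)$, the first term in Theorem 4(b) is $O(1/r)$. The second stays bounded away from zero, since $y\ge1-v$. Let $r\to\infty$ and then $q\downarrow d_2$. For the opposite bound, use Theorem 4(a) with $q=d_2$, where $R_q=\rho_{d_2}+O(1/r)$. Uniformly in $d_3,\dots,d_r$, both efficiencies equal
$$\frac{\kappa_1(d_2)}r\left[\frac{\langle v/g(\rho_{d_2})\rangle}{\langle1/g(\rho_{d_1})\rangle}+o(1)\right].\tag{16}$$

For RP the quotient in (16) is $\langle v\rangle$, so (3) gives $\mathrm{DP_{RP}}\succ\mathrm{CP_{RP}}$. For RI, note that $1/\rho_{d_1}$ is increasing and at most $1/d_0$, and that
$$1/\rho_{d_2}\ge1/\rho_{d_1}+(1-v)(d_1-d_2).$$
By the association inequality, the quotient is at least $\langle v\rangle+d_0(d_1-d_2)\langle v(1-v)\rangle$. This proves (13).

(c) In the environments used for (14), formula (16) gives the limits (14) multiplied by $T(2-T)$ for DP and by $T$ for CP. Thus R1 holds for $\Gamma$ near one. As $\Gamma\to\infty$, the ratio of $\mathrm{CP_{RI}}$ to $\mathrm{DP_{RI}}$ tends to $2/(2-T)>1$, which gives R3. Continuity gives R2 as before. ∎

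Both R1 and its reverse occur, already with two actions. For the threshold error, therefore, none of the four algorithms beats any other in every environment.

### C. Relation to the Reported Experiments

For $T=0.999$ we have $\ell/2>3.1$, while $d_1/d_*\le2.5$ in all nine environments tested in [5]. Theorem 6 thus proves R1, for the final error, in each of them.

In the ten-action environments $E_A$ and $E_B$, the left side of (12) guarantees that $\mathrm{DP_{RI}}$ is asymptotically faster than $\mathrm{DP_{RP}}$ by factors of about $1.24$ and $1.13$. The factors measured in [5] are $1.33$–$1.50$ and $1.20$. Those measurements concern the threshold error at a finite accuracy, so this is only a rough check.

Of the fourteen rows in the tables of [5], twelve show R1, one shows R2 and one shows R3. The two exceptions use $\lambda>0.3$ for $\mathrm{CP_{RI}}$, and our small-step analysis does not explain them.

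## V. Conclusion

We have determined which pairwise comparisons among the four pursuit schemes are independent of the environment. For the final error, reward–inaction always improves on reward–penalty, and $\mathrm{CP_{RP}}$ is always last. Discretization always helps the reward–penalty scheme, but it can slow the reward–inaction scheme. For the threshold error, no comparison is universal, and the experimental ranking can be exactly reversed.

These results concern the limit of small error and the median number of iterations. We have bounded the reward–inaction exponents closely enough for the comparisons, but have not evaluated them in general. It remains open whether reward–inaction is the best of all weightings for the final error, and which other rankings occur for the threshold error.
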